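# Informative and vacuous bounds in causal models with positive continuous densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which causal diagrams with latent confounders yield informative bounds when all observed variables are continuous. The outcome is a single variable, and there may be several treatments. In the true model and in its competitors, each observed variable lies in $[0,1]$ and has a positive continuous density given its observed and latent parents. No modulus of continuity is imposed.

The first result is an explicit bound, not always sharp, obtained by pruning the diagram. The main result shows that the pruning detects every informative case. When it leaves a remainder, the sharp bounds on counterfactual probabilities are 0 and 1 at every observed distribution in this class. This happens exactly when the diagram contains a configuration that we call a hedgerow. A second criterion, different from the first, settles the same question for average treatment effects. Both can be checked in polynomial time. The instrumental variable model is the simplest case in which both are vacuous.

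## 1 Introduction

When confounding rules out point identification, one can still ask for bounds. Two questions come before any computation: (i) whether the diagram and the data restrict the effect at all, and (ii) how to write down a restriction when one exists. For a discrete treatment $T$ both are easy, because the probability that $Y\in B$ under treatment $t$ is at least $P(T=t,\,Y\in B)$ (Manski 1990). For a continuous treatment this lower bound is zero.

Gunsilius (2018) studies the instrumental variable model with a continuous treatment. He proves Pearl's conjecture that the model is untestable, and he formulates sharp bounds as linear programs over response paths. These results pull in opposite directions, since the freedom that makes a model untestable should also widen its bounds. We work out how far this goes in an arbitrary diagram.

We consider *regular* models, in which every observed variable has a positive continuous density on $[0,1]$ given its parents. Our first result addresses (ii). A pruning algorithm separates the factors of the counterfactual density that the data identify, and bounds the contribution of the others. Our main result addresses (i). If the pruning leaves a remainder, then any positive continuous counterfactual density is approximated by regular models that reproduce the observed distribution exactly.

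The criterion is a counterpart of the classical one for point identification. Consider sets of untreated variables in which every variable has a directed path to the outcome within the set. Split each such set into its confounded components. Identification fails when, in one of these sets, *some* component has a hedge (Shpitser & Pearl 2006). We show that, in regular models, the bounds on the counterfactual distribution are vacuous exactly when, in one of these sets, *every* component has a hedge.

The criterion has consequences that the instrumental variable model does not reveal. Some diagrams say nothing about the outcome under any single dose, yet bound the difference between two doses. Others give informative bounds for each of two treatments and none for their joint effect.

Section 2 gives the setting and related work. Section 3 derives the bounds, and section 4 contains the main result. Section 5 returns to instrumental variables, and section 6 concludes. Notation and proofs are in the appendix. A running example, whose parts end with $\triangle$, illustrates the possible cases.

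## 2 Formal setting and relation to the literature

A causal diagram consists of an acyclic directed graph on a set $V$ of $n$ observed vertices, together with finitely many independent latent variables. Each latent variable has observed children and no parents. We write $\mathrm{pa}(v)$ for the observed parents of $v$ and $u_v$ for the values of its latent parents.

**Assumption 1** (Regularity). *Each latent variable takes values in a compact metric space. Each observed variable $X_v$ takes values in $[0,1]$. Given its parents, it is drawn from a density $k_v(x_v\mid x_{\mathrm{pa}(v)},u_v)$ that is strictly positive and jointly continuous.*

We call such a model, and its observed density, *regular*. The latent spaces and their laws are part of the model and are unknown. Writing $X_v$ as a conditional quantile of an independent uniform variable gives structural equations with continuous response paths.

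For $A\subset V$ define
$$Q[A](x)=\int\prod_{v\in A}k_v(x_v\mid x_{\mathrm{pa}(v)},u_v)\,dP_U(u),\qquad Q[\emptyset]=1. \tag{1}$$
The observed density is $p=Q[V]$. Fix treatments $T\subset V$ and an outcome $Y\in V\setminus T$. The counterfactual density of the outcome under $X_T=t$ is
$$p_t(y)=\int Q[V\setminus T]\,dx_{V\setminus(T\cup\{Y\})},\qquad x_T=t,\ x_Y=y .$$
The *identified set* $\mathcal I(p)$ consists of the functions $(t,y)\mapsto p_t(y)$ of all regular models for the diagram with observed density $p$. *Sharp bounds* are infima and suprema over $\mathcal I(p)$.

Write $v\leftrightarrow v'$ if two vertices share a latent parent. A set is *connected* if it is connected by such edges between its own members. The *districts* of a set are its maximal connected subsets. *Ancestors in $A$* are taken along directed paths inside $A$, and each vertex is its own ancestor.

Our results relate to three strands of the literature.

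The first is point identification. Tian & Pearl (2002) developed the calculus of the factors (1). Shpitser & Pearl (2006) and Huang & Valtorta (2006) proved the resulting algorithm complete. When it fails, their theorems supply two models that agree on some observed distribution and disagree on the effect. They do not describe the size of the identified set at a given distribution.

The second is partial identification. Balke & Pearl (1997) solved the binary instrumental variable model. Zhang, Tian & Bareinboim (2022) and Duarte et al. (2024) treat general discrete diagrams by polynomial programming, and Bellot (2026) gives a graphical criterion for linear bounds. For continuous treatments, Gunsilius (2018), Kilbertus, Kusner & Silva (2020), Padh et al. (2023) and Zhang (2026) obtain bounds by restricting the response functions. It is well understood that some restriction is needed when a continuous treatment directly affects, and is confounded with, the outcome. We know of no earlier characterization of the diagrams in which one is needed.

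The third strand supplies ingredients of our construction. A continuous variable can carry hidden information. This idea underlies Pearl (1995), Bonet (2001), Gunsilius (2018, 2021) and, in another setting, Shah & Peters (2020). Parities along a spanning tree of latent variables appear in Shpitser & Pearl (2006) and Evans (2021), and centred perturbations of conditional distributions appear in Evans (2018). What we add is a perturbation that preserves any given regular density exactly and can be repeated indefinitely at a fixed strength, together with the criterion for when it reaches the outcome.

## 3 First result: Bounds from pruning the diagram

We begin with the identities of Tian & Pearl (2002).

**Lemma 1.** *Let $A\subset V$ in a regular model.*

1. *$Q[A]$ is the product of $Q[E]$ over the districts $E$ of $A$.*
2. *If $B\subset A$ has no parent in $A\setminus B$, then $\int Q[A]\,dx_{A\setminus B}=Q[B]$.*
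3. *For each district $E$ of $A$, the factor $Q[E]$ is a product of ratios of marginals of $Q[A]$.*

We use the notion of a hedge from Shpitser & Pearl (2006) in the following form.

**Definition 1** (Hedge). *A connected set $E\subset V\setminus T$ is* hedged *if there is a connected set $F\supset E$ that contains a treatment and in which every vertex of $F\setminus E$ has a child in $F$. We call $F$ a hedge for $E$.*

The identification algorithm stops when it meets a hedged district. The next algorithm continues.

**Algorithm.**

0. *Let $S_0$ be the set of ancestors of $Y$ in $V\setminus T$, and set $j=0$.*
1. *Let $I_j$ be the union of the districts of $S_j$ that are not hedged. If $I_j=\emptyset$, stop and return $S^*=S_j$.*
2. *Let $S_{j+1}$ be the set of ancestors of $Y$ in $S_j\setminus I_j$, which is empty if $Y\in I_j$. Put $R_j=S_j\setminus(I_j\cup S_{j+1})$, increase $j$, and go to step 1.*

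The algorithm partitions $S_0$ into $I=\bigcup_j I_j$, $R=\bigcup_j R_j$ and $S^*$. Let $T^*$ be the set of treatments with a child in $S^*$. Define
$$W=\prod_jQ[I_j],\qquad \underline W=\min_{x_R}W,\qquad \overline W=\max_{x_R}W,\qquad w=\min_x W>0 .$$

**Lemma 2.** *The algorithm runs in polynomial time. The function $W$ is obtained from $p$ by finitely many marginalizations, products and ratios that depend only on the diagram, $T$ and $Y$.*

**Theorem 1** (Bounds). *In every regular model,*
$$\int\underline W\,Q[S^*]\,dx_{(I\cup S^*)\setminus\{Y\}}\;\le\;p_t(y)\;\le\;\int\overline W\,Q[S^*]\,dx_{(I\cup S^*)\setminus\{Y\}} . \tag{2}$$
*If $S^*=\emptyset$, both sides are determined by $p$, and $p_t(y)\ge w$. For any $S^*$, if $t$ and $t'$ agree on $T^*$, then the total variation distance between $p_t$ and $p_{t'}$ is at most $1-w$.*

If no district of $S_0$ is hedged, then $R=S^*=\emptyset$ and (2) is the usual identification formula.

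**Running example (1).** Let $T$ be the size of a loan, $M$ investment and $Y$ profit, with $T\to M\to Y$ and $T\leftrightarrow M$. The district $\{M\}$ is hedged and $\{Y\}$ is not. Hence $I=\{Y\}$, $R=\{M\}$ and $S^*=\emptyset$, and (2) reads
$$\min_m p(y\mid m)\le p_t(y)\le\max_m p(y\mid m).$$
These bounds are sharp by Proposition 2 below. $\triangle$

## 4 Main result: When bounds are vacuous

### 4.1 Outline of the problem and intuition

If $S^*\neq\emptyset$, then (2) contains the unknown factor $Q[S^*]$. We must show that no better argument could bound its contribution. The remainder $S^*$ has a direct description.

**Definition 2** (Hedgerow). *A* hedgerow *is a set $S\subset V\setminus T$ containing $Y$ such that every vertex of $S\setminus\{Y\}$ has a child in $S$ and every district of $S$ is hedged.*

**Lemma 3.** *A hedgerow exists if and only if $S^*\ne\emptyset$, and then $S^*$ is the largest one. With a single treatment, a hedgerow exists if and only if $\{Y\}$ is hedged.*

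The idea of the construction is as follows. We perturb the mechanisms of a hedged district $E$ and add a second perturbation, spread over its hedge $F$, that cancels the first in the observed data. An intervention removes a mechanism in $F$. The second perturbation then disappears and the first remains.

Each district of a hedgerow can therefore pass on a weak signal that exists only under intervention. Since all its districts can do so, the signal reaches the outcome. A continuous variable offers a new frequency for each repetition, so we can send the signal many times without weakening it. The outcome's mechanism can then detect the intervention and estimate the doses in $T^*$.

### 4.2 The formal result: Constructing observationally equivalent models

**Theorem 2** (Vacuous bounds). *Suppose that a hedgerow exists, and let $p$ be any regular density for the diagram. Let $q(y\mid t_{T^*})$ be any positive, jointly continuous conditional density. For every $\varepsilon>0$ there is a regular model with observed density exactly $p$ whose counterfactual density satisfies*
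$$\sup_{t,y}\,\big|p_t(y)-q(y\mid t_{T^*})\big|<\varepsilon .$$
*It is obtained from any regular model for $p$ by appending finitely many fair coin flips to the latent variables and changing the kernels. If $q$ and the original kernels are $C^\infty$ in their observed arguments, so are the new kernels.*

Theorems 1 and 2 together answer question (i).

**Corollary 1** (Complete criteria). *Let $p$ be any regular density.*

1. *For $y\in(0,1)$, the sharp bounds on $\int_0^y p_t$ are $0$ and $1$ if a hedgerow exists. Otherwise they lie in $[wy,\;1-w(1-y)]$.*
2. *The sharp bounds on the average treatment effect $\int y\,(p_t-p_{t'})\,dy$ are $-1$ and $1$ if $t$ and $t'$ differ on $T^*$. Otherwise they lie in $[w-1,\;1-w]$.*
3. *Suppose that the observed variables are mutually independent. Without a hedgerow, $p_t$ is the observed density of $Y$. With one, $\mathcal I(p)$ is a uniformly dense subset of the positive continuous conditional densities $q(y\mid t_{T^*})$.*

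**Running example (2).** Insert a second mediator, so that $T\to M_1\to M_2\to Y$. Let three separate latent variables give $T\leftrightarrow M_2$, $T\leftrightarrow Y$ and $M_1\leftrightarrow Y$. The algorithm returns $I=\{M_2\}$, $R=\{M_1\}$ and $S^*=\{Y\}$, so $T^*=\emptyset$. Nothing can be learned about mean profit at a given loan size. Yet the effect of changing the loan size is at most $1-w$ in absolute value, where
$$w=\min_{m_1,m_2}\int p(m_2\mid m_1,t)\,p(t)\,dt .$$

Now take two loans instead, with $T_1\to M_1\to M_2\to Y$ and $T_2\to M_2$. Let separate latent variables give $T_1\leftrightarrow M_1$, $M_1\leftrightarrow Y$ and $T_2\leftrightarrow M_2$. An intervention on either loan alone has no hedgerow, so its bounds are informative. For the joint intervention, $\{M_1,M_2,Y\}$ is a hedgerow, although $\{Y\}$ is not hedged. $\triangle$

The proof of Theorem 2 rests on two lemmas. A continuous function $h$ of the arguments of $k_v$ is *centred* if $\int k_vh\,dx_v=0$ for all values of the other arguments. An *extension* of a regular model is a regular model for the same diagram whose latent variables are the old ones with finitely many independent fair signs appended. We denote its kernels by $k'_v$ and write $\mathbb E$ for the average over the new signs only.

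**Lemma 4** (Linking). *For finitely many indices $\tau$, let $A_\tau$ be a connected set and let $h_{\tau,v}$, $v\in A_\tau$, be real centred functions. Suppose that the sets $A_\tau$ have a common vertex and that $\sum_\tau|h_{\tau,v}|\le1/2$ for each $v$. Then there is an extension such that, for every $B\subset V$,*
$$\mathbb E\prod_{v\in B}k'_v=\Big(1+\sum_{\tau:\,A_\tau\subset B}\ \prod_{v\in A_\tau}h_{\tau,v}\Big)\prod_{v\in B}k_v . \tag{3}$$

**Lemma 5** (Exact cancellation on a hedge). *Let $F$ be a hedge for $E$ with $|F|\le n$. Let $f_v$, $v\in E$, be complex centred functions with $|f_v|\le1$. Let $b$ be a continuous map from $[0,1]$ to the unit circle in $\mathbb R^2$ such that, for some $\kappa>0$,*
$$\int k_v\,b(x_v)b(x_v)^{\top}dx_v\succeq\kappa\,\mathrm{Id}\qquad\text{for all }v\in F\setminus E\text{ and all parent values}.$$
*Put $c=(2^{n+1}(1+1/\kappa))^{-n}$. Then there is an extension with $k'_v\ge k_v/2$ such that, for every $B\subset V$,*
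$$\mathbb E\prod_{v\in B}k'_v=\Big(1+c\,\big(\mathbb 1\{E\subset B\}-\mathbb 1\{F\subset B\}\big)\operatorname{Re}\prod_{v\in E}f_v\Big)\prod_{v\in B}k_v . \tag{4}$$
*For $v\notin E$, the kernel $k'_v$ depends only on $k_v$, $b$, $\kappa$ and the graphical data.*

For $B=V$ the perturbation in (4) vanishes, and for $B=V\setminus T$ it does not. Its strength depends on the model only through $\kappa$. We can restore $\kappa$ after each use by letting $b$ oscillate faster, and this is where the continuous range of the variables is essential.

### 4.3 Theoretical properties of the identified set

The intermediate case, with a hedged district but no hedgerow, is one of partial identification. Part 3 of Corollary 1 shows that the identified set can still be a point at special distributions. The next result refines the completeness theorems cited in section 2 by showing that such points are unstable.

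**Proposition 1.** *Suppose that some district of $S_0$ is hedged. Then every regular model has extensions, with kernels arbitrarily close to its own, at whose observed densities the identified set is not a singleton.*

For a class of diagrams, the construction also gives the sharp bounds. Let $H=S_0\setminus I_0$ be the union of the hedged districts of $S_0$. A *policy* assigns to each $v\in H$ a positive continuous conditional density $q_v(x_v\mid x_{\mathrm{pa}(v)})$.

**Proposition 2** (Sharp bounds). *Let $p$ be regular, and suppose that $\{v\}$ is hedged for every $v\in H$. Let $\Lambda$ be a linear functional of $(t,y)\mapsto p_t(y)$ that is continuous in the supremum norm. Its sharp bounds are the infimum and supremum over policies of*
$$\Lambda\Big(\int Q[I_0]\prod_{v\in H}q_v\;dx_{S_0\setminus\{Y\}}\Big). \tag{5}$$

Thus the bounds are the worst and best values attainable by a planner who controls the hedged variables.

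### 4.4 Statistical properties

The negative conclusion extends to inference when the true model is not regular.

**Proposition 3.** *Suppose that a hedgerow exists. Let $[\hat L,\hat U]$ be an interval computed from an i.i.d. sample of fixed size that covers $\int y\,p_t(y)\,dy$ with probability at least $1-\alpha$ in every regular model. Consider any measurable structural model for the diagram, with independent standard Borel latent and noise variables, whose observed law has a density on $[0,1]^V$. In that model, $[\hat L,\hat U]\supset[0,1]$ with probability at least $1-2\alpha$.*

## 5 Application: Instrumental variables

Consider $Z\to T\to Y$ with $T\leftrightarrow Y$. The set $\{T,Y\}$ is a hedge for $\{Y\}$, so $S^*=\{Y\}$ and $T^*=\{T\}$.

Suppose that the data come from a regular model. By Theorem 2, every positive continuous family of dose-response densities is approximated by models that have continuous response paths and fit the data exactly. This holds however strong the instrument is. Further instruments or covariates do not help as long as both edges between $T$ and $Y$ remain.

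This does not contradict the program of Gunsilius (2018) with fixed constants in his Hölder condition, because our paths obey no common modulus of continuity. It does locate the source of information. At a regular distribution, an informative bound from such a program must come from a restriction beyond continuity, such as those constants or the grid.

## 6 Conclusion

For regular models and a single outcome, the diagram alone decides whether informative bounds exist. A hedgerow makes the counterfactual distribution unrestricted. A contrast is unrestricted exactly when it changes a treatment that points into a hedgerow. In every other case Theorem 1 gives an explicit restriction.

Three limits remain. We have sharp formulas in the informative case only under the condition of Proposition 2. Theorem 1 compares regular models only, and its strict informativeness uses a positive lower bound on the density. We have not classified vector outcomes or diagrams that mix discrete and continuous variables.

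## A Notation

We write $e(z)=\exp(2\pi iz)$. Integrals in $x$ are over unit cubes.

We use the Riemann–Lebesgue lemma in a uniform form. If $g$ is continuous on $[0,1]^d\times\mathcal K$ with $\mathcal K$ compact metric, and $j\in\mathbb Z^d\setminus\{0\}$, then
$$\sup_{a\in\mathcal K}\Big|\int g(x,a)\,e(Nj\cdot x)\,dx\Big|\to0\qquad(N\to\infty).$$
This follows from the usual statement because $\{g(\cdot,a):a\in\mathcal K\}$ is compact in $L^1$.

## B Proofs omitted from the main text

### B.1 Proof of Lemma 1

Distinct districts involve disjoint sets of independent latent variables, which gives part 1. For part 2, integrate the vertices of $A\setminus B$ in reverse topological order. At its turn, each appears only in its own kernel.

For part 3, fix a topological order. Let $A_{\le v}$ and $A_{<v}$ be the corresponding initial segments of $A$, and define $E_{\le v}$ and $E_{<v}$ likewise. By part 2, $Q[A_{\le v}]$ and $Q[A_{<v}]$ are marginals of $Q[A]$. By part 1, for $v\in E$,
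$$Q[A_{\le v}]/Q[A_{<v}]=Q[E_{\le v}]/Q[E_{<v}].$$
The product over $v\in E$ telescopes to $Q[E]$. $\square$

### B.2 Proof of Lemma 2

Let $E\subset V\setminus T$ be connected. Starting from $V$, alternately replace the current set by the ancestors of $E$ in it and by its district containing $E$. This stabilizes at a connected set $F\supset E$ in which every vertex of $F\setminus E$ has a child.

Every hedge for $E$ survives both operations. Hence $E$ is hedged if and only if $F$ meets $T$, which gives a polynomial-time test. The algorithm has at most $n+1$ rounds.

By Lemma 1, $Q[F]$ is obtained from $p$ by the stated operations. It remains to show that $F=E$ when $E$ is an unhedged district of $S_j$.

In that case $F\cap T=\emptyset$. Every vertex of $F$ is an ancestor of $E\subset S_0$ in $F$, so $F\subset S_0$. Suppose that $F\subset S_i$ with $i<j$. Being connected, $F$ lies in one district of $S_i$. That district contains $E$, so it is not part of $I_i$. Thus $F\subset S_i\setminus I_i$. Since $E\subset S_{i+1}$, we get $F\subset S_{i+1}$.

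By induction $F\subset S_j$. As $F$ is connected and contains the district $E$, it equals $E$. $\square$

### B.3 Proof of Theorem 1

By Lemma 1, $p_t(y)=\int Q[S_0]\,dx_{S_0\setminus\{Y\}}$ and
$$Q[S_j]=Q[I_j]\,Q[S_{j+1}]\,\rho_j,\qquad \rho_j=Q[S_j\setminus I_j]/Q[S_{j+1}].$$
No vertex of $R_j$ is a parent of $S_{j+1}$. Therefore $Q[A]$ does not depend on $x_{R_j}$ for any $A\subset S_{j+1}$, and $\int\rho_j\,dx_{R_j}=1$.

Put $\rho=\prod_j\rho_j$. Integrating over $x_{R_0},x_{R_1},\dots$ in that order gives $\int\rho\,dx_R=1$ for all values of the other coordinates. Moreover,
$$Q[S_0]=W\,Q[S^*]\,\rho ,$$
and $Q[S^*]$ does not depend on $x_R$. Bounding $W$ by $\underline W$ and $\overline W$ and integrating gives (2).

In particular $p_t\ge wh$, where $h=\int Q[S^*]\,dx_{(I\cup S^*)\setminus\{Y\}}$. This function is a probability density in $y$ and depends on $t$ only through $t_{T^*}$. It equals 1 if $S^*=\emptyset$. Two densities that both dominate $wh$ are at total variation distance at most $1-w$. $\square$

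### B.4 Proof of Lemma 3

A nonempty $S^*$ is a hedgerow by the stopping rule. Conversely, let $S$ be a hedgerow. Then $S\subset S_0$. Suppose that $S\subset S_j$. A district $E$ of $S$, with hedge $F$, lies in a district $E'$ of $S_j$, and $F\cup E'$ is a hedge for $E'$. Hence $S\cap I_j=\emptyset$, and so $S\subset S_{j+1}$. By induction $S\subset S^*$.

With one treatment, the hedges of all districts of $S$ contain that treatment. Their union is connected, and each of its vertices other than $Y$ has a child in it. It is therefore a hedge for $\{Y\}$. Conversely, if $\{Y\}$ is hedged, it is a hedgerow. $\square$

### B.5 Proof of Lemma 4

For each $\tau$, choose a spanning tree of $A_\tau$ made of edges $\leftrightarrow$. For each edge of each tree, append a new fair sign to a latent parent shared by its endpoints. Let $\sigma_{\tau,v}$ be the product of the signs on the edges of tree $\tau$ at $v$, with the empty product equal to 1. Define
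$$k'_v=k_v\Big(1+\sum_{\tau:\,v\in A_\tau}\sigma_{\tau,v}h_{\tau,v}\Big).$$
This is a continuous density, is at least $k_v/2$, and uses only parents of $v$.

Expand $\prod_{v\in B}(k'_v/k_v)$. In each summand, every vertex selects at most one index. Suppose that the vertices selecting $\tau$ form a nonempty proper subset of $A_\tau$. Some edge of tree $\tau$ then has exactly one endpoint in this subset. Its sign occurs once, so the summand has mean zero.

In a surviving summand, each index is therefore selected by all of $A_\tau$ or by none of it. The sets $A_\tau$ have a common vertex, so at most one index is selected. Each of its signs occurs twice. This proves (3). $\square$

### B.6 Proof of Lemma 5

Let $b^\perp$ be $b$ rotated by a right angle. For $v\in F\setminus E$ put
$$\Sigma_v=\int k_v\,b^\perp(b^\perp)^\top dx_v,\qquad \zeta_v=\Sigma_v^{-1}\int k_v\,b\,dx_v,\qquad a_v=b-\langle\zeta_v,b^\perp\rangle\,b^\perp ,$$
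with $b$ and $b^\perp$ evaluated at $x_v$. Rotation preserves eigenvalues, so $\Sigma_v\succeq\kappa\,\mathrm{Id}$. It follows that
$$\int k_va_v\,dx_v=0,\qquad \langle a_v,b(x_v)\rangle=1,\qquad |a_v|\le1+1/\kappa . \tag{6}$$

Splitting into real and imaginary parts gives
$$\operatorname{Re}\prod_{v\in E}f_v=\sum_{l=1}^{2^{|E|-1}}\prod_{v\in E}f_{v,l},$$
where each $f_{v,l}$ is real, centred and bounded by 1. For each $v\in F\setminus E$ choose a child $d(v)\in F$. We apply Lemma 4 with two kinds of indices.

- For each $l$, take the set $E$ and the functions $c^{1/|E|}f_{v,l}$.
- For each $l$ and each $J\in\{1,2\}^{F\setminus E}$, take the set $F$. At $v\in F$ take the function
$$c^{1/|F|}\,g_v\prod_{v':\,d(v')=v}b^{J_{v'}}(x_{v'}),\qquad g_v=\begin{cases}f_{v,l},&v\in E,\\ a_v^{J_v},&v\in F\setminus E.\end{cases}$$
Superscripts denote coordinates. Reverse the sign of this function at one fixed vertex of $E$.

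All these functions are centred, since the factors $b^{J_{v'}}(x_{v'})$ involve only parents of $v$. There are at most $2^n$ indices. Each function is bounded by $c^{1/n}(1+1/\kappa)=2^{-n-1}$, so Lemma 4 applies.

The products of the first kind sum to $c\operatorname{Re}\prod_Ef_v$. By (6), those of the second kind sum to
$$-c\operatorname{Re}\prod_{v\in E}f_v\cdot\prod_{v\in F\setminus E}\langle a_v,b(x_v)\rangle=-c\operatorname{Re}\prod_{v\in E}f_v .$$
This gives (4). The functions used at $v\notin E$ involve neither the $f$'s nor the kernel of another vertex, which proves the last claim. $\square$

The proofs of Lemmas 4 and 5 apply unchanged if a vertex of $E$ takes values in a cube.

### B.7 Proof of Theorem 2

Fix a regular model for $p$. Let $E_1,\dots,E_m$ be the districts of $S=S^*$, with hedges $F_1,\dots,F_m$. Put $\kappa=2^{-n-2}$, let $c$ be as in Lemma 5, and set
$$\gamma=2^{1-|S|}(c/2)^m .$$

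*Step 1: An auxiliary vertex.* Let $K$ be a large integer and put $M=(1+|T^*|)K$. Add a childless vertex $\Xi$ with the same observed and latent parents as $Y$. It takes values $\xi\in[0,1]^M$, and its kernel is initially uniform.

Every vertex of every $F_i$ is an ancestor of $Y$. By acyclicity, $Y$ has no child in any $F_i$, so $Y\notin F_i\setminus E_i$. Replace $Y$ by $\Xi$ in $S$ and in all $E_i$ and $F_i$. Each $F_i$ remains a hedge for $E_i$.

For $v\in S\setminus\{\Xi\}$ choose a child $s(v)\in S$. Iterating $s$ always leads to $\Xi$.

Divide $\{1,\dots,M\}$ into blocks of size $K$, labelled by $\{0\}\cup T^*$. Put $\psi_r(t)=1$ for $r$ in block $0$, and $\psi_r(t)=t_j$ for $r$ in block $j\in T^*$.

*Step 2: One round.* We perform rounds $r=1,\dots,M$. Let $\pi_r(x,\xi\mid t)$ be the joint density of all untreated vertices under the intervention after round $r$. Let $\lambda_r(\xi\mid t)$ be its $\Xi$-marginal, so that $\lambda_0=1$. Before round $r$, the kernel of $\Xi$ will depend on $\xi$ only through $\xi_1,\dots,\xi_{r-1}$.

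We claim that $m$ applications of Lemma 5 achieve
$$\lambda_r=\lambda_{r-1}\big(1+\gamma\,\psi_r(t)\cos2\pi\xi_r\big)+o(1), \tag{7}$$
with an arbitrarily small uniform error.

First take $b(x)=(\cos2\pi Lx,\sin2\pi Lx)$. By the Riemann–Lebesgue lemma, we can fix $L$ such that the current kernels satisfy
$$\int k_v\,bb^\top dx_v\succeq\tfrac14\,\mathrm{Id}\qquad\text{for all }v\in V.$$
Each application of Lemma 5 multiplies kernels by at least $1/2$, and $m\le n$. Hence the same $b$ and $\kappa$ serve for the whole round.

Next let $N$ be a large integer. Put $z_v=Nx_v$ for $v\in S\setminus\{\Xi\}$ and $z_\Xi=\xi_r$. Define
$$\beta_v=z_v-\sum_{v':\,s(v')=v}z_{v'},\qquad \alpha_i=\sum_{v\in E_i}\beta_v .$$
If $r$ belongs to block $j\in T^*$, choose one child of $j$ in $S$ and set $\phi_v=x_j$ at that child. Set $\phi_v=1$ in all other cases. Under the intervention, $\prod_{v\in S}\phi_v=\psi_r(t)$.

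For $i=1,\dots,m$ in turn, apply Lemma 5 to $(E_i,F_i)$ with
$$f_v=\tfrac12\,\phi_v\,\big(e(z_v)-\mu_v\big)\,e\Big(-\sum_{v':\,s(v')=v}z_{v'}\Big),\qquad v\in E_i .$$
Here $\mu_v$ is the mean of $e(z_v)$ under the kernel of $v$ just before application $i$. These functions are centred, are bounded by 1, and use only arguments of that kernel.

We have $\mu_\Xi=0$, because that kernel does not yet depend on $\xi_r$. Any other $v\in E_i$ lies outside $E_1,\dots,E_{i-1}$. By the last claim of Lemma 5, its kernel just before application $i$ does not depend on $N$. Hence $\mu_v\to0$ uniformly as $N\to\infty$, and
$$\operatorname{Re}\prod_{v\in E_i}f_v=2^{-|E_i|}\Big(\prod_{v\in E_i}\phi_v\Big)\cos2\pi\alpha_i+o(1),$$
uniformly in all arguments. The leading term involves no latent variable.

Use (4) with $B$ equal to the set of untreated vertices. This set contains each $E_i$ and no $F_i$. Integrating out the latent variables gives
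$$\pi_r=\pi_{r-1}\prod_{i=1}^m\Big(1+c\,2^{-|E_i|}\Big(\prod_{v\in E_i}\phi_v\Big)\cos2\pi\alpha_i\Big)\,(1+o(1)). \tag{8}$$

Expand the product in the characters $e(\sum_i\eta_i\alpha_i)$ with $\eta_i\in\{-1,0,1\}$. Writing $\eta(v)=\eta_i$ for $v\in E_i$, we have
$$\sum_i\eta_i\alpha_i=\eta(\Xi)\,\xi_r+N\sum_{v\in S\setminus\{\Xi\}}\big(\eta(v)-\eta(s(v))\big)x_v .$$
The density $\pi_{r-1}$ is continuous and does not depend on $N$. After integration over $x$, a character therefore contributes $o(1)$ uniformly unless $\eta(v)=\eta(s(v))$ for all $v$. That condition forces $\eta$ to be constant. The constant pattern $0$ contributes $\lambda_{r-1}$. The two constant patterns $\pm1$ together contribute $\lambda_{r-1}\gamma\psi_r(t)\cos2\pi\xi_r$. This proves (7).

The constant $\gamma$ is the same in every round. Choosing the errors small enough, we obtain
$$\sup_{\xi,t}\Big|\lambda_M(\xi\mid t)-\prod_{r=1}^M\big(1+\gamma\psi_r(t)\cos2\pi\xi_r\big)\Big|\le\frac1K . \tag{9}$$

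From now on, $k_v$ denotes the original kernels and $k'_v$ the kernels after all rounds. The set $(V\setminus\{Y\})\cup\{\Xi\}$ contains every $F_i$. Applying (4) to this set, from the last application back to the first, gives the exact identity
$$\mathbb E\Big[k'_\Xi\prod_{v\in V\setminus\{Y\}}k'_v\Big]=\prod_{v\in V\setminus\{Y\}}k_v , \tag{10}$$
where $\mathbb E$ averages over all appended signs.

*Step 3: The outcome.* For $j\in\{0\}\cup T^*$ define
$$D_j(\xi)=\frac2{\gamma K}\sum_{r\text{ in block }j}\cos2\pi\xi_r .$$
Let $\chi(\xi)=\mathbb 1\{D_0>1/2\}$, and let $\hat t(\xi)$ be $(D_j)_{j\in T^*}$ clipped to the unit cube.

Under the uniform law, $D_0$ has mean $0$. Under the product density in (9), $D_0$ has mean $1$ and $D_j$ has mean $t_j$. In both cases the variances are at most $4/(\gamma^2K)$. Chebyshev's inequality gives $\int\chi\,d\xi=O(1/K)$. With (9), it also shows that under the intervention $\chi(\Xi)\to1$ and $\hat t(\Xi)\to t_{T^*}$ in probability, uniformly in $t$.

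Define
$$\tilde k_Y=k_Y+\chi(\xi)\big(q(y\mid\hat t(\xi))-k_Y\big)-\int\chi(\xi')\big(q(y\mid\hat t(\xi'))-k_Y\big)\,d\xi' . \tag{11}$$
This function integrates to 1 in $y$, and
$$\int\tilde k_Y\,d\xi=k_Y . \tag{12}$$
The last term of (11) is $O(1/K)$ uniformly. Since $q$ and $k_Y$ are bounded away from zero, $\tilde k_Y$ is positive for large $K$. It is also bounded uniformly in $K$.

Remove the auxiliary vertex by giving $Y$ the kernel $\int\tilde k_Y\,k'_\Xi\,d\xi$, and keep $k'_v$ at the other vertices. The new kernel is positive and continuous and uses only parents of $Y$. We thus have a regular model for the original diagram. By (10) and (12), its observed density is exactly $p$.

Its counterfactual density is the expectation of $\tilde k_Y(y\mid X_{\mathrm{pa}(Y)},U_Y,\Xi)$ under the intervention. The law of $\Xi$ is still $\lambda_M$, since $\Xi$ is not a descendant of $Y$. Where $\chi=1$, (11) equals $q(y\mid\hat t(\xi))+O(1/K)$. Boundedness of $\tilde k_Y$ and uniform continuity of $q$ now give uniform convergence to $q(y\mid t_{T^*})$ as $K\to\infty$.

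Only finitely many signs were added. The construction uses trigonometric functions, products, integrals and inverses of positive definite matrices, so it preserves smoothness in the observed arguments. The nonsmooth functions $\chi$ and $\hat t$ depend only on $\xi$, which is integrated out. $\square$

### B.8 Proof of Corollary 1

For the vacuous cases in parts 1 and 2, apply Theorem 2 with $q$ concentrated near $0$ or near $1$. If $t_{T^*}\ne t'_{T^*}$, these choices can be made separately at the two points and interpolated. The other cases follow from Theorem 1.

For part 3, the operations of Lemma 1 preserve the form $Q[A]=\prod_{v\in A}p(x_v)$. Hence $W=\prod_{v\in I}p(x_v)$, and (2) is an equality. If $S^*=\emptyset$, it gives $p_t(y)=p(y)$. Otherwise it shows that $p_t$ depends on $t$ only through $t_{T^*}$, and Theorem 2 gives density. $\square$

### B.9 Proof of Proposition 1

Let $E_1,\dots,E_m$ now be the districts of $S_0$, with $E_1$ hedged. Choose a child $s(v)\in S_0$ for each $v\in S_0\setminus\{Y\}$. Define $\beta_v$ and $\alpha_i$ as in B.7, with $z_v=x_v$ for all $v\in S_0$.

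Start from uniform kernels. For each $i\ge2$, apply Lemma 4 on $E_i$ to the real expansion of $c'\operatorname{Re}\prod_{v\in E_i}e(\beta_v)$, with $c'>0$ small. This gives regular kernels $k^1_v$ that are uniform on $E_1$ and satisfy
$$Q[S_0]=\prod_{i\ge2}(1+c'\cos2\pi\alpha_i).$$

Append the signs used here to the latent variables of the given model. For $\theta\in[0,1]$ put $k^\theta_v=(1-\theta)k_v+\theta k^1_v$. For $v\in E_1$ let
$$f^\theta_v=\tfrac12\Big(e(\beta_v)-\int k^\theta_v\,e(\beta_v)\,dx_v\Big).$$
Lemma 5 applies to the model $k^\theta$ with $b(x)=(\cos2\pi x,\sin2\pi x)$ and some $\kappa>0$. It preserves the observed density. At a fixed $t$, it changes $p_t(0)$ by a positive multiple of
$$\Delta(\theta)=\iint\prod_{v\in S_0}k^\theta_v\;\operatorname{Re}\prod_{v\in E_1}f^\theta_v\;dP_U\,dx_{S_0\setminus\{Y\}}\Big|_{y=0}.$$

The function $\Delta$ is a polynomial. The character computation following (8) gives $\Delta(1)=2^{-|E_1|}(c'/2)^{m-1}\neq0$. Thus $\Delta(\theta)\ne0$ for all sufficiently small $\theta>0$. $\square$

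### B.10 Proof of Proposition 2

In any regular model, $Q[S_0]=Q[I_0]\,Q[H]$, and $Q[I_0]$ is determined by $p$. By (1), $Q[H]$ is a mixture of products $\prod_{v\in H}q_v$ over policies. Hence $\Lambda$ lies between the infimum and supremum of (5).

For the converse, fix a policy and a vertex $v\in H$. Run the construction of B.7 with $v$ in place of $Y$ and $S=\{v\}$. Use only block $0$, and put $q_v(x_v\mid x_{\mathrm{pa}(v)})$ in place of $q$ in (11). The observed density is again preserved.

In this case (8) has no error term. By (4), for any set of untreated vertices, round $r$ multiplies the averaged product of kernels by $1+\gamma\cos2\pi\xi_r$ if the set contains $\Xi$, and by 1 otherwise. Also $\int\tilde k_v\lambda_M\,d\xi\to q_v$ uniformly as $K\to\infty$. The new factors therefore satisfy
$$Q'[B]=Q[B\setminus\{v\}]\,q_v\,(1+o(1))\qquad\text{whenever }v\in B\subset V\setminus T .$$

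Apply this construction successively to the vertices of $H$. Using the last display in the reverse order shows that the final $Q[S_0]$ is uniformly as close as desired to $Q[I_0]\prod_{v\in H}q_v$. Continuity of $\Lambda$ completes the proof. $\square$

### B.11 Proof of Proposition 3

Let $P$ be the observed law. We first show that it is a total variation limit of regular laws.

Fix $\delta>0$. Choose fine dyadic partitions for the observed variables in reverse topological order. Once the partition for $v$ is fixed, the cell of $X_v$ is a measurable function of its observed parents, latent parents and noise. With probability at least $1-\delta$, it agrees with a function of their cells in sufficiently fine finite partitions. Later refinements of those partitions preserve this property.

Running these functions recursively reproduces all the true cells with probability at least $1-n\delta$. Draw each observed variable uniformly from its computed cell. The resulting law is within $n\delta$ of the histogram of $P$, and histograms converge to $P$ in total variation as the mesh shrinks.

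After integrating out the private noise, this model has finite latent spaces and step kernels. Convolve the kernels periodically, in all observed arguments, with a positive continuous approximate identity. The new kernels are regular and converge boundedly almost everywhere, so the observed densities converge in $L^1$.

Now let $p$ be regular and $\epsilon>0$. By Theorem 2, it is the observed density of a regular model with counterfactual mean below $\epsilon$. Coverage in that model implies that $\hat L\le\epsilon$ with probability at least $1-\alpha$ under $p$. For a fixed sample size, this inequality passes to total variation limits, so it holds under $P$.

Letting $\epsilon\downarrow0$ shows that $\hat L\le0$ with probability at least $1-\alpha$. In the same way, $\hat U\ge1$ with probability at least $1-\alpha$. A union bound gives the result. $\square$
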